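# The Optimal Order per Function Value for Scalar Equations with a Power–Logarithmic Singularity at the Root

Claude

*Autonomous unpublished manuscript*

**Abstract:** High-order methods can lose their order when the function has no Taylor expansion at the solution. We determine how much of this loss is unavoidable for a real function that changes sign at its only root and has, to the right of that root, an asymptotic expansion in powers and logarithms. List the exponents as $0<\lambda_1\le\lambda_2\le\cdots\to\infty$, repeating an exponent once for each power of the logarithm. The best R-order per function value that a deterministic method can guarantee is the number $\rho$ at which $\sum_j(\lambda_j-\lambda_1)\rho^{-j}$ crosses $1$. One derivative-free bracketing method attains it for all sequences of rational exponents, without being told the sequence. Derivatives do not help if each is counted and is requested only where the lower ones are known. The optimum is $1+q^{-1/2}$ for Puiseux expansions with step $1/q$, and the golden ratio for integer powers with one logarithm. Unknown real exponents have a price, so no such method is optimal for all exponent sequences. Only evaluations are counted, and the two sides of the root are not assumed to be related.

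**Keywords:** convergence order; efficiency index; singular root; multiple root; optimal method

**MSC:** 65H05; 65Y20; 41A50

## 1. Introduction

An iterative method for the equation

$$F(x)=0 \tag{1}$$

is usually judged by the order it obtains from a given number of values of $F$ and $F'$. Behl, Argyros, Mallawi and Alharbi [1] study two three-step methods that use four values per iteration. One of them, due to Sharma and Parhi [2], is

$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\qquad T_n=F'(x_n)^{-1}F'(y_n),\\
z_n&=x_n-2\big(F'(x_n)+F'(y_n)\big)^{-1}F(x_n),\\
x_{n+1}&=z_n-\big(\tfrac72I-4T_n+\tfrac32T_n^2\big)F'(x_n)^{-1}F(z_n).
\end{aligned}\tag{2}
$$

They give convergence conditions in Banach spaces that involve no derivative beyond the first, and they leave the order to be measured numerically.

**Motivation.** Their reason for avoiding higher derivatives is the scalar function

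$$F(\tau)=2\tau^5-3\tau^4+6\tau^3\log|\tau|,\qquad F(0)=0,\qquad -1/\pi\le\tau\le2/\pi, \tag{3}$$

whose third derivative is unbounded at $0$. On this interval $F(\tau)/\tau^3<0$ for $\tau\neq0$. Hence the only root is the singular point itself. Since $F'(0)=0$, the local theorems of [1] do not apply there, and Newton's method converges linearly, with ratio $2/3$. This raises a question about all methods: *how fast can a root be found when it lies at a singularity of this kind?*

For simple roots of smooth functions the answer is known. Interpolation methods with memory approach order $2$ per function value [3], and Brent, Winograd and Wolfe [4] showed that $2$ cannot be exceeded. Without memory, $n$ values give order $2^{n-1}$ [5]. Woźniakowski [6] proved this optimal for Hermitian information, and Colbrook [7] recently did so for arbitrary derivative values.

Outside that setting, there are superlinear methods for smooth multiple roots [3,8] and for regular roots of tame nonsmooth maps [9]. Minimax results are available for monotone concave functions under Hölder smoothness [10]. Fitting singular expansions is the basis of generalized Richardson extrapolation [11] and of the power series endgame [12]. We know of no earlier determination of the optimal order in terms of the exponents of the singularity.

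**Novelty.** Suppose that $F$ changes sign at its only root $x_*$, and that $F(x_*+t)$ has a power–logarithmic expansion as $t\downarrow0$, with exponents $\Lambda=(\lambda_j)$. Put

$$\rho(\Lambda)=\sup\Big\{r>1:\ \sum_{j\ge1}(\lambda_j-\lambda_1)\,r^{-j}>1\Big\}\in(1,\infty]. \tag{4}$$

We prove the following.

1. Order $\rho(\Lambda)$ per value is attainable from values of $F$ alone, with no differentiability assumption. A single method attains it for all rational $\Lambda$ (Theorem 2).
2. No deterministic method using Hermitian information guarantees more. If $\lambda_1=1<\lambda_2$, this holds even for simple roots of functions with a Hölder continuous derivative, which is the setting of [1] (Theorem 3).
3. An unknown real parameter in the exponents costs as much as one more logarithm at the place where it first appears (Theorems 2 and 3).

These results concern scalar equations. As in [4–7], the computations between evaluations are not counted. We use Pólya's form of Rolle's theorem [13], Prony's elimination, identification by enumeration [14], and an adversary argument in the tradition of [4].

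Section 2 contains the local analysis and Section 3 the resulting global method. Optimality is proved in Section 4. Sections 5 and 6 give examples and conclusions.

## 2. Local Analysis

An *exponent sequence* $\Lambda=(\lambda_j)_{j\ge1}$ is a non-decreasing sequence of positive numbers tending to infinity. Its distinct terms are $\mu_1<\mu_2<\cdots$, and $d_l$ is the multiplicity of $\mu_l$. The class $\mathcal C(\Lambda)$ consists of the functions $F:[0,1]\to\mathbb R$ that satisfy:

**(H₁)** For some $x_*\in(0,1)$, we have $F<0$ on $[0,x_*)$, $F(x_*)=0$, and $F>0$ on $(x_*,1]$.

**(H₂)** There are polynomials $P_l$, with $\deg P_l<d_l$ and $P_1\ne0$, such that for every $R>0$

$$F(x_*+t)=\sum_{\mu_l\le R}t^{\mu_l}P_l\big(\log\tfrac1t\big)+O(t^R)\qquad(t\downarrow0).$$

For a set $I$ of indices, $\Lambda^I$ denotes $\Lambda$ with one more copy of $\mu_i$ for each $i\in I$.

A *method* is any deterministic rule which, after receiving $n\ge0$ values, announces an approximation $x_n\in[0,1]$ and requests one more value. It is *Hermitian* if it requests $F^{(m)}(z)$ only after $F(z),\dots,F^{(m-1)}(z)$. In particular, every derivative-free method is Hermitian. The *order* of a method on $F$ is its R-order per value,

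$$\liminf_{n\to\infty}\Big(\log\frac1{|x_n-x_*|}\Big)^{1/n}.$$

For any non-decreasing sequence $(\lambda_j)$, put $\gamma_1=1$ and $\gamma_j=\lambda_j-\lambda_{j-1}$ for $j\ge2$. Exchanging the order of summation gives, for $r>1$,

$$\sum_{j\ge1}\gamma_jr^{-j}-1=\Big(1-\frac1r\Big)\Big(\sum_{j\ge1}(\lambda_j-\lambda_1)r^{-j}-1\Big). \tag{5}$$

We work in the variable $s=\log(1/t)$ and write $W$ for a Wronskian. We fix a smooth function $\varphi$ with $0\le\varphi\le1$, equal to $1$ on $[-\frac12,\frac12]$ and compactly supported in $(-1,1)$.

Part (a) of the first lemma will give the method, and part (b) its optimality.

**Lemma 1.** *Let $\nu_0\le\dots\le\nu_M$, $\gamma_j=\nu_j-\nu_{j-1}$, $s_1\ge\dots\ge s_M$ and $A\ge1$. Let $u_0,\dots,u_M$ be smooth near $J=[s_M,s_1]$, with*

$$|u_j^{(m)}(s)|\le Ae^{-\nu_js}\qquad(s\in J,\ 0\le m<M).$$

*Suppose that $h=\sum c_ju_j$ vanishes at $s_1,\dots,s_M$, counted with multiplicity. Put $B=(1+M!A^{M+1})^M$.*

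*(a) If $|W(u_0,\dots,u_j)|\ge A^{-1}e^{-(\nu_0+\dots+\nu_j)s}$ on $J$ for $0\le j<M$, then for all $j$*

$$|c_j|\le B|c_M|\exp\Big(-\sum_{i>j}\gamma_is_i\Big).$$

*(b) If $|W(u_j,\dots,u_M)|\ge A^{-1}e^{-(\nu_j+\dots+\nu_M)s}$ on $J$ for $1\le j\le M$, then for all $j$*

$$|c_j|\le B|c_0|\exp\Big(\sum_{i\le j}\gamma_is_i\Big).$$

**Proof.** (a) With the empty Wronskian equal to $1$, Jacobi's identity reads

$$\Big(\frac{W(u_0,\dots,u_{l-1},h)}{W(u_0,\dots,u_l)}\Big)'=\frac{W(u_0,\dots,u_{l-1})\,W(u_0,\dots,u_l,h)}{W(u_0,\dots,u_l)^2}.$$

Let $1\le j\le M$. The function $h$ has $j$ zeros in $[s_j,s_1]$. Applying Rolle's theorem $j-1$ times, as in [13], we find a point $\zeta\in[s_j,s_1]$ where $W(u_0,\dots,u_{j-2},h)=0$. At that point,

$$c_{j-1}W(u_0,\dots,u_{j-1})=-\sum_{i\ge j}c_iW(u_0,\dots,u_{j-2},u_i).$$

Since $\zeta\ge s_j$, it follows that

$$|c_{j-1}|\le M!A^{M+1}\sum_{i\ge j}|c_i|e^{-(\nu_i-\nu_{j-1})s_j}.$$

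Moreover, $(\nu_i-\nu_{j-1})s_j\ge\sum_{l=j}^i\gamma_ls_l$. Hence the numbers $\hat c_j=|c_j|\exp(\sum_{l>j}\gamma_ls_l)$ satisfy $\hat c_{j-1}\le M!A^{M+1}\sum_{i\ge j}\hat c_i$. Downward induction gives $\hat c_j\le B|c_M|$.

(b) Apply (a) to the functions $u_{M-j}(-s)$, the exponents $-\nu_{M-j}$ and the points $-s_{M+1-j}$. □

Next we introduce finite-parameter families of singular functions. A *model* is given by positive integers $k,d_1,\dots,d_k$, a set $I\subset\{1,\dots,k\}$, and exponents

$$\mu_l(\beta)=\omega_{l0}+\sum_{i\in I,\ i\le l}\omega_{li}\beta_i,\qquad\text{with }\omega_{ii}=1\text{ for }i\in I. \tag{6}$$

Its parameter vector $p$ lists the $\beta_i$ and the coefficients of polynomials $P_1,\dots,P_k$ with $\deg P_l<d_l$. Thus $p$ has $K=|I|+\sum d_l$ entries. The model also specifies a compact box $\mathcal B$ of such vectors, on which $0<\mu_1<\dots<\mu_k$ and $\deg P_l=d_l-1$. For $\theta=(\xi,p)$ and $x>\xi$, put

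$$G(s;p)=\sum_{l\le k}e^{-\mu_ls}P_l(s),\qquad g_\theta(x)=G\Big(\log\frac1{x-\xi};p\Big).$$

To each entry of $\theta$ we attach an exponent $\nu$ and a polynomial $Q$:

| Entry of $\theta$ | $\nu$ | $Q(s)$ |
|---|---|---|
| $\xi$ | $\mu_1-1$ | $P_1'(s)-\mu_1P_1(s)$ |
| coefficient of $s^m$ in $P_l$ | $\mu_l$ | $s^m$ |
| $\beta_i$ | $\mu_i$ | $-sP_i(s)$ |

Number the entries $0,\dots,K$ so that $\nu_0\le\dots\le\nu_K$. Then $\xi$ has number $0$ and $\gamma_1=\nu_1-\nu_0=1$. The entries with exponent $\mu_l$ form the $l$-th *block*. The polynomials in a block have degrees $0,1,2,\dots$, each occurring once.

Put $v_j=e^{-\nu_js}Q_j(s)$. Direct differentiation shows that the functions $u_j(s)=(\partial g_\theta/\partial\theta_j)(\xi+e^{-s})$ satisfy

$$|(u_j-v_j)^{(m)}(s)|\le C_0e^{-(\nu_j+\eta)s}\qquad(0\le j,m\le K) \tag{7}$$

for $s\ge0$. The constants $C_0,\eta>0$ are independent of $p\in\mathcal B$.

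**Lemma 2.** *Given a model and $C_0,\eta>0$, there are $\bar s,C\ge1$ with the following property. Let $p\in\mathcal B$, let $u_0,\dots,u_K$ be any smooth functions satisfying (7) on an interval $J\subset[\bar s,s_1]$, and put $A=Cs_1^C$. Then $|u_j^{(m)}|\le Ae^{-\nu_js}$ on $J$ for $m\le K$. Moreover:*

*(a) if each block is numbered by increasing degree, the Wronskian bounds of Lemma 1(a) hold for $0\le j\le K$;*

*(b) if each block is numbered by decreasing degree, those of Lemma 1(b) hold with $M=K$.*

**Proof.** The bounds on the derivatives are immediate.

In case (a), $v_1,\dots,v_j$ is a fundamental system for $\mathcal L=\prod_{i=1}^j(d/ds+\nu_i)$. Its Wronskian is therefore $c(p)e^{-(\nu_1+\dots+\nu_j)s}$, where $c$ is continuous and nowhere zero on $\mathcal B$. The same argument applies to $v_j,\dots,v_K$ in case (b).

In case (a) we also have $W(v_0,\dots,v_j)=\pm W(v_1,\dots,v_j)\,\mathcal Lv_0$. Here $e^{\nu_0s}\mathcal Lv_0$ is a polynomial with bounded coefficients. Its leading coefficient is that of $Q_0$ times $\prod_{i=1}^j(\nu_i-\nu_0)$. So this polynomial is bounded away from zero for large $s$, uniformly in $p$.

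Finally, replacing the $v_i$ by the $u_i$ changes each Wronskian by $O(s^Ce^{-\eta s})$ times its exponential factor. □

We now describe the local method. Fix a countable subfield $\mathbb K$ of $\mathbb R$. A *guess* consists of a model and two rational numbers $R>0$ and $r>1$. We require that all $\omega_{li}$ lie in $\mathbb K$, that $\mathcal B$ have rational vertices, and that the ranges of $\mu_1,\dots,\mu_k$ on $\mathcal B$ be disjoint subsets of $(0,R)$. There are countably many guesses.

The guess is *correct* for $F$ if, for some $p_*\in\mathcal B$,

$$F(x_*+t)=G\big(\log\tfrac1t;p_*\big)+o(t^R)\quad(t\downarrow0),\qquad \Gamma:=\sum_{j=1}^{K+1}\gamma_jr^{-j}>1. \tag{8}$$

Here $\gamma_j=\nu_j-\nu_{j-1}$ is evaluated at $p_*$, and $\nu_{K+1}=R$.

A *trial of length $N$* starts from a bracket $[a,b]$ with $F(a)<0<F(b)$. Put

$$L=\log\frac1{b-a},\qquad\sigma=\frac L{R+2r},\qquad\sigma_n=\sigma r^n.$$

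To *sample at level $s$ from $y$* is to evaluate $F$ at $x=y+e^{-s}$. A vector $\theta$ *fits* this sample if $|F(x)-g_\theta(x)|\le e^{-Rs}$. Below, $\xi_n$ is the largest value of $\xi$ on the compact set $\Theta_n$.

1. Sample from $b$ at the levels $\sigma+i$ for $0\le i<2K$, and $\sigma_n$ for $-K<n\le0$. Let $\Theta_0$ consist of the $\theta\in[a,b]\times\mathcal B$ that fit these samples.
2. For $n=1,\dots,N$, sample at level $\sigma_n$ from $\xi_{n-1}$. Let $\Theta_n$ consist of the $\theta\in\Theta_{n-1}$ that fit this sample.
3. Put $b'=\xi_N$ and $a'=\max\{a,\,b'-e^{-\sigma_N}\}$. If $F(a')<0<F(b')$, replace $[a,b]$ by $[a',b']$.

The trial *fails*, and keeps the old bracket, if a node leaves $[0,1]$, some $\Theta_n$ is empty, or the last test is not passed. If a value of $F$ is ever zero, the root has been found, and we disregard this case from now on.

A trial uses at most $N+3K+2$ values. It never decreases $L$. If it succeeds, it multiplies $L$ by at least $r^N/(R+2r)$, whether or not the guess is correct.

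**Theorem 1.** *Let $F$ satisfy (H₁), and fix a correct guess. There is an $L_0$ such that every trial with this guess and with $L\ge L_0$ succeeds, whatever its length.*

**Proof.** Put $\theta_*=(x_*,p_*)$. All constants below are independent of $n$, $N$ and the bracket, and $L$ is taken large. We show by induction that, for a fixed $\kappa\in(0,1)$, the set $\Theta_n$ contains $\theta_*$ and

$$|\xi-x_*|\le e^{-(1+\kappa)\sigma_{n+1}},\qquad\|p-p_*\|_\infty\le e^{-\kappa\sigma_{n+1}}\qquad\text{for all }(\xi,p)\in\Theta_n. \tag{9}$$

For $n=N$ this implies success.

*The case $n=0$.* A node of Step 1 at level $s$ has distance $e^{-s}(1+o(1))$ from $x_*$. Hence $\theta_*\in\Theta_0$ by (8). The first bound in (9) holds because $L\ge2\sigma_1$.

Let $\theta=(\xi,p)\in\Theta_0$. Since $g_\theta(b+e^{-s})=G(s;p)+O(e^{s-L})$, the difference $V=G(\cdot;p)-G(\cdot;p_*)$ is $O(e^{-R\sigma})$ at $\sigma,\dots,\sigma+2K-1$.

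Write $\zeta_l=e^{-\mu_l}$ and $P_l$ for the data of $p_*$, and $\tilde\zeta_l,\tilde P_l$ for those of $p$. Let $E$ be the shift $s\mapsto s+1$, and put

$$\Pi_l(E)=\prod_{m\ne l}(E-\zeta_m)^{d_m}(E-\tilde\zeta_m)^{d_m}.$$

Then $\Pi_l(E)V=\Pi_l(E)\big[\tilde\zeta_l^{\,s}\tilde P_l-\zeta_l^sP_l\big]$, and this is $O(e^{-R\sigma})$ at $\sigma,\dots,\sigma+2d_l-1$. Also $|\Pi_l(\zeta_l)|$ is bounded below, because the ranges of the exponents are disjoint. Applying $(E-\tilde\zeta_l)^{d_l}(E-\zeta_l)^{d_l-1}$ at $s=\sigma$ leaves only the leading coefficient of $P_l$, and gives

$$|\zeta_l-\tilde\zeta_l|^{d_l}\le Ce^{-(R-\mu_l)\sigma}.$$

We may therefore replace $\tilde\zeta_l^{\,s}$ by $\zeta_l^s$ with an exponentially small relative error. It follows that, for some $c>0$, the polynomial $\Pi_l(\zeta_lE)(\tilde P_l-P_l)$ is $O(e^{-c\sigma})$ at $\sigma,\dots,\sigma+d_l-1$. Its coefficients are then $O(\sigma^{d_l}e^{-c\sigma})$. On polynomials of degree less than $d_l$, the operator $\Pi_l(\zeta_lE)$ is triangular with diagonal $\Pi_l(\zeta_l)$, so its inverse is bounded. Finally, (6) determines $\beta$ from the exponents by a triangular system. After decreasing $c$, we obtain $\|p-p_*\|_\infty\le e^{-c\sigma}$.

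Now fix

$$0<\kappa<\min\{1,\ c/r,\ \Gamma-1,\ \gamma_{K+1}r^{-K-1}\}.$$

Then (9) holds for $n=0$.

*The step from $n-1$ to $n$.* For $1\le j\le K+1$, write the node of level $\sigma_{n+1-j}$ as $x_*+e^{-s_j}$. By the induction hypothesis, $s_j=\sigma_{n+1-j}+o(1)$ and $s_1\le\sigma_n$. So $\theta_*\in\Theta_n$ by (8), and the $s_j$ are more than $1$ apart.

Let $\theta\in\Theta_n$. On $J=[s_{K+1},s_1]$ we have

$$h(s):=(g_\theta-g_{\theta_*})(x_*+e^{-s})=\sum_{j=0}^Kc_ju_j(s),$$

where $(c_j)=\theta-\theta_*$. Here $u_j(s)$ is the average of $(\partial g_{\theta'}/\partial\theta_j')(x_*+e^{-s})$ over the points $\theta'=(\xi',p')$ of the segment from $\theta_*$ to $\theta$.

Since $\theta\in\Theta_{n-1}$, on this segment and for $s\in J$ we have $\|p'-p_*\|_\infty\le e^{-\kappa s}$ and

$$\log\frac1{x_*+e^{-s}-\xi'}-s=-\log\big(1+(x_*-\xi')e^s\big)=O(e^{-\kappa s}).$$

The last estimate also holds for each derivative in $s$. Hence the $u_j$ satisfy (7) on $J$, with the $v_j$ of $p_*$ and with new fixed constants $C_0,\eta$.

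Both $\theta$ and $\theta_*$ fit the samples, so $|h(s_j)|\le Ce^{-Rs_j}$. Put

$$u_{K+1}(s)=-\sum_{j=1}^{K+1}h(s_j)\varphi(s-s_j).$$

This function and its derivatives are $O(e^{-Rs})$, and $h+u_{K+1}$ vanishes at every $s_j$. Lemmas 2(a) and 1(a), with $M=K+1$ and $c_{K+1}=1$, give

$$|\xi-x_*|\le C\sigma_n^Ce^{-\Gamma\sigma_{n+1}},\qquad\|p-p_*\|_\infty\le C\sigma_n^C\exp\big(-\gamma_{K+1}r^{-K-1}\sigma_{n+1}\big).$$

By the choice of $\kappa$, these bounds imply (9) for large $L$. □

## 3. Global Analysis

A wrong guess cannot destroy the bracket, because Step 3 checks the signs. This allows all guesses to be tried within one run.

Given $\Lambda$, call $\mu_i$ *new* if it does not lie in the $\mathbb K$-linear span of $1,\mu_1,\dots,\mu_{i-1}$. Let $\Lambda^{\mathbb K}$ be $\Lambda$ with one more copy of each new exponent. If all exponents lie in $\mathbb K$, then $\Lambda^{\mathbb K}=\Lambda$.

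**Theorem 2.** *For every countable subfield $\mathbb K\subset\mathbb R$ there is a derivative-free bracketing method, depending only on $\mathbb K$, that converges for every $F$ satisfying (H₁). For every exponent sequence $\Lambda$ and every $F\in\mathcal C(\Lambda)$, its order is at least $\rho(\Lambda^{\mathbb K})$.*

**Proof.** List the guesses so that each occurs infinitely often. Let $K_i,R_i,r_i$ belong to the $i$-th item. Start from $[0,1]$, and always announce the midpoint of the current bracket. Stage $m=1,2,\dots$ is as follows.

1. Bisect the bracket once.
2. Among the items not yet discarded with $\max\{i,K_i,R_i,r_i\}\le\sqrt m$, take the first with the largest $r_i$, if there is one.
3. Run its trial with length $m$, and discard the item if the trial fails.

The bisections ensure convergence, and $L\ge m\log2$ at the trial of stage $m$.

*A correct guess exists.* Let $F\in\mathcal C(\Lambda)$, write $\Lambda^{\mathbb K}=(\lambda_j')$, and take a rational $r$ with $1<r<\rho(\Lambda^{\mathbb K})$. Choose a rational $R$, not an exponent, so large that

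$$\sum_j\big(\min\{\lambda_j',R\}-\lambda_1\big)r^{-j}>1.$$

Keep the nonzero terms of (H₂) with $\mu_l<R$, and replace each $d_l$ by $\deg P_l+1$. The remainder is $o(t^R)$. Take as parameters $\beta_i$ the exponents that are new within this shorter list. All the exponents kept then have the form (6) with coefficients in $\mathbb K$. A small rational box around the true parameters completes a guess.

For $y<R$, the number of $j\in\{1,\dots,K\}$ with $\nu_j\le y$ is

$$\sum_{\mu_l\le y}d_l+\dim_{\mathbb K}\operatorname{span}\big(\{1\}\cup\{\mu_l:\mu_l\le y\}\big)-1.$$

The same formula, applied to the original list, counts the terms of $\Lambda^{\mathbb K}$ up to $y$. Deleting terms and lowering the $d_l$ cannot increase it. Hence, with $\nu_j=R$ for $j>K$, we have $\nu_j\ge\min\{\lambda_j',R\}$ for all $j\ge1$. Also $\nu_1=\lambda_1$. By (5), $\Gamma>1$, so the guess is correct.

*The order is at least $r$.* Item $i$ is used only at stages $m\ge i^2$. By Theorem 1, a sufficiently late copy of the correct guess is therefore never discarded. From some stage on, every stage runs a trial with $r_i\ge r$.

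At most $\sqrt m$ trials fail during the first $m$ stages. At a late stage $m$, a successful trial multiplies $L$ by at least $r^m/(3\sqrt m)$. Thus, after $m$ stages,

$$\log L\ge\tfrac12m^2\log r-O(m^{3/2}).$$

The first $m+1$ stages use at most $\frac12m^2+O(m^{3/2})$ values. Hence $\log L\ge(1-o(1))\,n\log r$ after $n$ values. Now let $r$ increase to $\rho(\Lambda^{\mathbb K})$. □

**Remark 1.** If the expansion of $F$ has only finitely many nonzero terms, then $R$ can be increased with $K$ fixed. Every rational $r>1$ then belongs to a correct guess, and the order is infinite.

## 4. Optimality Analysis

To treat known and unknown exponents together, we consider a family of exponent sequences. Suppose:

**(E₁)** Positive integers $d_l$, a set $I$ of indices, and functions $\mu_l(\beta)$ of the form (6) are given for all $l\ge1$. Each $\beta_i$, $i\in I$, ranges over a compact interval of positive length.

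**(E₂)** For every $\beta$, we have $0<\mu_1(\beta)<\mu_2(\beta)<\cdots\to\infty$. Let $\Lambda(\beta)$ be the exponent sequence with these terms and the multiplicities $d_l$.

**(E₃)** $\sup_\beta\rho\big(\Lambda(\beta)^I\big)<r<\infty$.

When $I=\emptyset$, the family is one sequence $\Lambda$, and (E₃) says that $r>\rho(\Lambda)$.

**Theorem 3.** *Under (E₁)–(E₃), for every Hermitian method there are $S>0$ and a continuous function $F$ satisfying (H₁) such that*

$$|x_n-x_*|\ge\exp(-Sr^n)\qquad\text{for all }n\ge0.$$

*The function $F$ is $C^\infty$ away from $x_*$. For some $\beta^+,\beta^-$, the functions $\pm F(x_*\pm t)$ have termwise differentiable expansions as in (H₂), with exponent sequences $\Lambda(\beta^\pm)$.*

*If $I=\emptyset$ and $\lambda_1=1<\lambda_2$, one can also arrange that $F'$ is Hölder continuous on $[0,1]$ and $F'(x_*)\ne0$.*

**Proof.** We move the root after each announcement while preserving all earlier answers.

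*Step 1: a family of functions.* Choose $r'$ strictly between the supremum in (E₃) and $r$. For $\Lambda(\beta)^I$, the series in (4) is at most $1$ at $r'$, and hence at most $r'/r$ at $r$. By (5), there is $\kappa>0$ such that the gaps of $\Lambda(\beta)^I$ satisfy

$$\sum_{j\ge1}\gamma_jr^{-j}\le1-2\kappa\qquad\text{for all }\beta. \tag{10}$$

Let $p$ now list all the $\beta_i$ and the coefficients of all the $P_l$, each coefficient ranging over $[1,2]$. Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. As in Borel's lemma, put

$$G(s;p)=\sum_{l\ge1}G_l(s;p),\qquad G_l=\chi(s-T_l)\,e^{-\mu_ls}P_l(s)\qquad(s\ge0).$$

Take $T_1=-1$. For $l\ge2$, take $T_l\ge l$ so large that, for all $p$,

$$|\partial_s^mG_l|+\sum_j|\partial_{p_j}\partial_s^mG_l|\le2^{-l}e^{-\mu_{l-1}s}\qquad(m\le l).$$

This is possible because $G_l$ involves finitely many parameters and $\mu_l-\mu_{l-1}$ has a positive minimum.

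Then $G$ is positive and smooth, and has the termwise differentiable expansion $\sum e^{-\mu_ls}P_l$. Each $\partial_s^mG$ is bounded, and is Lipschitz in $p$ for the supremum norm, uniformly in $s$. For each $k$, the derivatives of $G(\log\frac1{x-\xi};p)$ with respect to $\xi$ and to the parameters of the first $k$ blocks satisfy (7), uniformly in all parameters. So Lemma 2 applies to them.

For $\theta=(\xi,p^+,p^-)$, define $g_\theta(\xi)=0$ and

$$g_\theta(\xi\pm t)=\pm G\big(\log\tfrac1t;p^\pm\big).$$

By reflection, the estimates below hold on both sides of $\xi$.

*Step 2: the schedule.* Put $\varepsilon_y=\exp(-Sr^y)$ for real $y$. Take $S$ so large that $\varepsilon_{-1}<\frac12$ and $\varepsilon_{y+1/2}\le\varepsilon_y/20$ for $y\ge-1$. In Step 3 we choose real numbers $\ell_n\to\infty$ with $\ell_0=1$ and $0\le\ell_{n+1}-\ell_n\le\frac12$. Put $w_n=\varepsilon_{n-\ell_n}$. Then

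$$w_{n+1}+4\varepsilon_n\le w_n/2. \tag{11}$$

Before round $n$ we have $\theta_n=(\xi_n,p_n^+,p_n^-)$ and a function $F_n$ with these properties:

- it satisfies (H₁) with root $\xi_n$ and is smooth elsewhere;
- it agrees with the $n$ answers already given, at the nodes $z_0,\dots,z_{n-1}$;
- it equals $g_{\theta_n}$ on the window $U_n=(\xi_n-w_n,\xi_n+w_n)$.

Initially $\xi_0=\frac12$, every parameter is at the center of its interval, and $F_0=g_{\theta_0}$.

In round $n$ the method announces $x_n$ and its next node $z_n$. One of the three points $\xi_n$, $\xi_n\pm4\varepsilon_n$ has distance at least $2\varepsilon_n$ from both. Call it $\xi_{n+1}$. All later moves add up to less than $\varepsilon_n$. Hence every later position $\xi$ of the root, including the limit, satisfies

$$|x_n-\xi|\ge\varepsilon_n,\qquad|z_n-\xi|\ge\varepsilon_n. \tag{12}$$

*Step 3: moving the root.* Treat each side separately. We vary only the first $k=\lceil\ell_n\rceil$ blocks, which contain $K\ge\ell_n$ parameters.

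By (12), an earlier node $z_{n-j}$ can lie in $U_n$ only if $j<\ell_n$. For $1\le j\le K$, put $y_j=z_{n-j}$ if that node exists and lies in $U_n$ on the side considered. Otherwise let $y_j$ be the auxiliary point on that side at distance $\varepsilon_{n-j}$ from $\xi_n$.

As $\xi$ moves from $\xi_n$ to $\xi_{n+1}$, we require $g_\theta-g_{\theta_n}$ to vanish at $y_1,\dots,y_K$, counted with multiplicity. Since the method is Hermitian, this preserves every answer given in $U_n$ on that side.

Differentiate this requirement with respect to $\xi$, and put $c_j=dp_j/d\xi$. It says that $u_0+\sum_{j=1}^Kc_ju_j$ vanishes at the points $\log(1/|y_j-\xi|)$. In decreasing order, these points satisfy

$$Sr^{n-K}-1\le s_j\le Sr^{n-j}+1.$$

If $Sr^{n-K}\ge\bar s+1$, Lemmas 2(b) and 1(b) apply. With $c_0=0$, they show that the linear system for $c_1,\dots,c_K$ is nonsingular. Its solution is thus a smooth function of $\xi$ and the varied parameters. With $c_0=1$ and (10), they give

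$$4\varepsilon_n\max_j|c_j|\le C(Sr^n)^C\varepsilon_n^{2\kappa}, \tag{13}$$

where $C$ depends on $k$ but not on $n$ or $S$.

For each $k$, with its own $K$, $\bar s$ and $C$, choose $n_k$ such that:

- $Sr^{n-K}\ge\bar s+1$ and $C(Sr^n)^C\le\varepsilon_n^{-\kappa}$ for all $n\ge n_k$;
- $\sum_{n\ge n_k}\varepsilon_n^\kappa$ is less than half the length of every parameter interval in the first $k$ blocks.

We may take $(n_k)$ non-decreasing, and $n_1=0$ if $S$ is large. Let $\ell_n$ grow so slowly that $n\ge n_{\lceil\ell_n\rceil}$ for all $n$. These choices do not depend on the nodes.

By (13), each parameter changes by at most $\varepsilon_n^\kappa$ in round $n$, and none reaches an end of its interval. The differential equation $dp_j/d\xi=c_j$ can therefore be integrated up to $\xi_{n+1}$. This defines $\theta_{n+1}$.

*Step 4: gluing.* Put

$$F_{n+1}(x)=F_n(x)+\varphi\Big(\frac{x-\xi_n}{w_n}\Big)\big(g_{\theta_{n+1}}(x)-g_{\theta_n}(x)\big).$$

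This preserves all earlier answers. On the middle half of $U_n$, which contains $U_{n+1}$ by (11), we have $F_{n+1}=g_{\theta_{n+1}}$. On the rest of $U_n$, it is a convex combination of two smooth functions of the same sign. So $F_{n+1}$ satisfies (H₁) with root $\xi_{n+1}$ and is smooth elsewhere. We use it to answer the request at $z_n$.

*Step 5: the limit.* The vectors $\theta_n$ converge to some $\theta_\infty=(x_*,p^+,p^-)$, with $\|\theta_n-\theta_\infty\|_\infty=O(\varepsilon_n^\kappa)$. Near each point other than $x_*$, the sequence $F_n$ is eventually constant. Call its limit $F$, and put $F(x_*)=0$. Then $F$ satisfies (H₁), is smooth away from $x_*$, and agrees with every answer. Thus (12) gives the asserted error bound.

For large $n$, on $U_n\setminus U_{n+1}$ we have $F=F_{n+1}$, and the distances to $\xi_n$, $\xi_{n+1}$ and $x_*$ are at least $w_{n+1}/2$. The bounds of Step 1 give there

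$$|(F-g_{\theta_\infty})^{(m)}|\le C_m\,\varepsilon_n^\kappa\,w_{n+1}^{-m-1}.$$

Moreover, $\log\varepsilon_n/\log w_{n+1}=r^{\ell_{n+1}-1}\to\infty$. So $F-g_{\theta_\infty}$ and each of its derivatives is $O(|x-x_*|^R)$ for every $R$. This proves the continuity of $F$ and the stated expansions.

*Step 6: equal slopes.* Let $I=\emptyset$ and $\lambda_1=1<\lambda_2$. The first parameter on each side is then the one-sided slope at the root. Suppose that the two slopes agree before round $n$, as they do initially. By Lemma 1(b) with $j=1$, after Step 3 they differ by at most $C(Sr^n)^C\varepsilon_n/\varepsilon_{n-1}$.

On at least one side the point $y_1$ is auxiliary. On that side, keep $\xi$ fixed and move the slope until the two agree, preserving the conditions at $y_2,\dots,y_K$. If $K>1$, apply Lemma 1(b) to $u_1,\dots,u_K$. It shows that the other parameters change by at most $C(Sr^n)^C\exp(\sum_{j=2}^K\gamma_jSr^{n-j})$ times the change of slope.

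Since $\gamma_1=1$, the total change is again bounded by the right side of (13), with a larger $C$. We use this $C$ in the choice of $n_k$ and perform the correction before Step 4. The limit then has a common slope in $[1,2]$. Its expansions give $F''(x)=O(|x-x_*|^{\eta-1})$ for some $\eta\in(0,1)$, so $F'$ is Hölder continuous. □

The main result follows.

**Corollary 1.** *For every exponent sequence $\Lambda$, the largest order that a Hermitian method can guarantee on $\mathcal C(\Lambda)$ is $\rho(\Lambda)$. It is attained without derivatives, and one method attains it for all $\Lambda$ with rational terms.*

**Proof.** Apply Theorem 2 with the field generated by the terms of $\Lambda$, which is $\mathbb Q$ in the rational case. Then apply Theorem 3 with $I=\emptyset$ and any $r>\rho(\Lambda)$. □

For Puiseux expansions, the barrier remains when the series are required to converge.

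**Proposition 1.** *Let $q$ be a positive integer, $\lambda_j=\lambda_1+(j-1)/q$, $I=\emptyset$ and $r>\rho(\Lambda)$. The error bound of Theorem 3 holds for a function satisfying (H₁) of the form $F(x_*\pm t)=\pm t^{\lambda_1}E_\pm(t^{1/q})$, with $E_\pm$ entire and $E_\pm(0)>0$.*

**Proof.** Use $G=\sum p_le^{-\lambda_ls}$ and $F_n=g_{\theta_n}$, with no cutoffs or windows, and start from $p^\pm=(1,0,0,\dots)$. In round $n$, take $K=n$ in Step 3, and put $y_j=z_{n-j}$ whenever that node is on the side considered.

Now $u_j=e^{-\lambda_js}$ for $j\ge1$. Apart from their exponential factors, the Wronskians in Lemma 1(b) are Vandermonde determinants of modulus at least $q^{-n^2}$. While all $|p_l|\le2$, that lemma therefore applies on $s\ge0$ with $A=e^{O(n^2)}$ and $B=e^{O(n^4)}$, independently of $S$.

For large $S$, each of $p_1,\dots,p_n$ changes in round $n$ by at most $e^{O(n^4)}\varepsilon_n^{2\kappa}\le\varepsilon_n^\kappa$. The total change of $p_l$ is at most $\sum_{n\ge l}\varepsilon_n^\kappa$. Hence the limiting series $E_\pm$ are entire, and they are positive on $[0,1]$ for large $S$. By continuity, $g_{\theta_\infty}$ agrees with all the answers. □

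**Remark 2.** The word "Hermitian" cannot be removed from Theorem 3. Let $\Lambda=(1,3,7,11,\dots)$. At $r=3$ the series in (4) equals $\sum_{j\ge2}(4j-6)3^{-j}=2/3$, so $\rho(\Lambda)<3$.

Add to the list in Theorem 2 guesses whose Steps 1 and 2 sample $F''$, while all sign tests still use $F$. The proof of Theorem 1 is unchanged. Let $F\in\mathcal C(\Lambda)$ be smooth away from $x_*$, with a termwise differentiable expansion.

If the expansion of $F''$ has a nonzero term, its exponents are positive integers at least $4$ apart. Since $\sum_j4(j-1)3^{-j}=1$, the order is then at least $3$. Otherwise the expansion of $F$ has one term, and Remark 1 applies. Thus isolated values of $F''$ can beat all Hermitian information at a singular root. For methods without memory at smooth simple roots, they cannot [7].

## 5. Examples

The numbers below come from explicit formulas. Other intervals are reduced to $[0,1]$ by an affine change of variable.

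Suppose that $\Lambda$ consists of the numbers $\lambda_1+i/q$, $i\ge0$, each repeated $d$ times. The series in (4) then sums to $1/\big(q(r-1)(r^d-1)\big)$, so

$$q(\rho-1)(\rho^d-1)=1. \tag{14}$$

**Example 1 (Puiseux expansions).** For $d=1$, Equation (14) gives $\rho=1+q^{-1/2}$. In particular, the method of Theorem 2 has order at least $2$ at a smooth root of any unknown odd multiplicity, under (H₁).

For comparison, take $F(x)=x+x|x|^\alpha$ with $\alpha=1/q$ and $q\ge2$. Newton's method gives $|x_{n+1}|\sim\alpha|x_n|^{1+\alpha}$, and the secant method gives $|x_{n+1}|\sim|x_n||x_{n-1}|^\alpha$. For method (2),

$$y_n\sim\alpha x_n|x_n|^\alpha,\qquad z_n\sim-\tfrac{1-\alpha}2x_n|x_n|^\alpha,$$

$$x_{n+1}=z_n\big((1+\alpha)|y_n|^\alpha-|z_n|^\alpha+O(|x_n|^{2\alpha})\big).$$

The two leading terms do not cancel, because $(1+1/q)^q\ne(q-1)/2$. So (2) has order $(1+\alpha)^2$ for four values, which is the efficiency of Newton's method.

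**Table 1.** Order per value in Example 1.

| $q$ | Newton and method (2) | Secant | Optimum on the class |
|---|---|---|---|
| 2 | 1.225 | 1.366 | 1.707 |
| 4 | 1.118 | 1.207 | 1.500 |
| 9 | 1.054 | 1.101 | 1.333 |
| 100 | 1.005 | 1.010 | 1.100 |

For fixed large $q$ and accuracy $\epsilon\to0$, the secant method needs about $q\log\log(1/\epsilon)$ values. The optimal number is about $\sqrt q\,\log\log(1/\epsilon)$.

**Example 2 (the singularity of [1]).** Up to sign, the function (3) belongs to the class with $\Lambda=(3,3,4,4,\dots)$. By (14), the optimal order on this class is

$$\rho=\frac{1+\sqrt5}2.$$

On (3) itself the method of Theorem 2 has infinite order, by Remark 1.

For a simple root with logarithms from the cubic term on, $\Lambda=(1,2,3,3,4,4,\dots)$. Then (4) gives $\rho^4-\rho^3-2\rho^2+1=0$, so $\rho\approx1.905$.

**Example 3 (unknown real multiplicity).** Let $\Lambda(\beta)=(\beta,\beta+1,\beta+2,\dots)$. For each fixed $\beta>0$, the optimal order is $2$.

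Now let $\beta$ range over a compact interval of positive length in $(0,\infty)$, so that $I=\{1\}$. Repeating the first exponent gives

$$\rho(\rho-1)^2=1,\qquad\rho\approx1.755.$$

By Theorem 2 with $\mathbb K=\mathbb Q$, one method has at least this order for every $\beta$, and at least $2$ for every rational $\beta$. By Theorem 3, no Hermitian method guarantees more than $\rho$ on all these classes. Hence none is optimal on every $\mathcal C(\Lambda)$ at once.

## 6. Conclusions

For a scalar sign-changing root with a power–logarithmic expansion, the exponents determine the best order per value among Hermitian methods, through formula (4). The classical value $2$ is the case of consecutive integers. Rational exponents need not be known in advance, while each free real parameter in the exponents adds one term to the sequence.

Three questions are not settled here. First, method (2) uses $F'(y_n)$ without $F(y_n)$, and Theorem 3 covers such a request only if the missing value is also counted. Second, a known relation between the two sides of the root, beyond a common slope, may allow a higher order. Third, the corresponding optimum for systems and for equations in Banach spaces remains to be found.
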